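# Concave envelopes of directionally convex functions over polytopes with monotone edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani, Richard and Xiong showed that Kuhn's triangulation gives the concave envelope of a concave-extendable supermodular function over a hypercube or the convex hull of a lattice family. We extend this result to polytopes that need not be lattices. Let $f(x)=\varphi(Ax)$, where $\varphi$ is continuous, supermodular and convex in each variable. We prove that the envelope of every such function over a polytope $P$ comes from a triangulation into chains if and only if $A$ maps the ends of each edge of $P$ to comparable vectors. Under this condition, for rational data and $\varphi$ exactly computable in polynomial time, we evaluate the envelope exactly. The running time is polynomial in the input size and in a height parameter that is at most the number of edge directions of $P$. This gives polynomial algorithms over boxes with ramping constraints when $A=I$, and over polymatroids when $A$ has any number of nonnegative, similarly ordered rows. Lower bounds show that neither the edge condition nor the dependence on the height can be dropped.

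## 1 Introduction and Motivation

Branch-and-bound methods for nonconvex programs rely on concave overestimators, of which the concave envelope is the tightest. Envelopes are mostly known over boxes. When a model also has linear constraints, the envelope over the constrained region can be much lower, but it is usually much harder to find.

A central result is due to Tawarmalani, Richard and Xiong [13, Theorem 3.3 and Corollary 3.4], who build on Lovász [8]. Let $P$ be the convex hull of a *lattice family*, a set of binary vectors closed under componentwise minimum and maximum. If $f$ is supermodular on the vertices of $P$ and concave-extendable from them, then its envelope interpolates $f$ over Kuhn's triangulation, whose simplices are chains of vertices.

Later extensions keep a lattice as the domain. Bach [1] treats products of chains and intervals, and He and Tawarmalani [7] use the staircase triangulation of a product of simplices. Yu and Küçükyavuz [16] treat the negatives of the functions studied here, over certain mixed-integer sets defined by bounds and by order constraints along a forest. Wu, He and Tawarmalani [15] consider unions of given lattice families and obtain strongly polynomial separation for two facial disjunctions. Outside lattices, Onn and Rothblum [10] maximize a convex function of $d$ linear forms over a polytope with few edge directions, in time that is polynomial for fixed $d$.

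Two examples show what these results leave open. The first is a nonnegative combination of monomials over a box in $\mathbb R^n_+$ with ramping constraints $r_j\le x_{j+1}-x_j\le r'_j$. This domain is a lattice, but a coordinate can take exponentially many values at its vertices, so the usual binary encoding is exponentially large. The second is a sum of convex functions of the partial sums $x_1+\dots+x_i$ over a polymatroid. Here the componentwise minimum of two feasible vectors of partial sums need not be feasible. In both examples the number of linear forms grows with the dimension.

In this paper, we show that the relevant property of the domain concerns only its edges. We consider $f(x)=\varphi(Ax)$ with $\varphi$ continuous, supermodular and convex in each variable, and we require that $A$ map the ends of each edge to comparable vectors. Section 2 derives the basic consequences of this condition.

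In Section 3, we prove that the condition is necessary and sufficient for all such envelopes to come from triangulations into chains (Theorem 3.3). We also show that a separable convex function with few pieces then fits between $f$ and any affine overestimator. The envelope formula of [13] is the binary case, where convexity in each variable is no restriction.

In general the triangulation depends on $\varphi$, so an algorithm must replace that formula. In Section 4, we give an exact algorithm for rational data and polynomial-time computable $\varphi$ (Theorem 4.3). Its running time is polynomial in the input size and in a parameter that we call the height. The height is at most $n(n+1)/2$ in both examples above. We also prove two lower bounds that delimit the theorem. Section 5 concludes.

## 2 Preliminaries

Throughout, $P\subset\mathbb R^n$ is a polytope with vertex set $V$, and $A$ is a $d\times n$ matrix with rows $A_i$. Let $Y=\prod_i[y_i^L,y_i^U]$ be the smallest box containing $AP$. We discard rows that are constant on $P$, so that $y_i^L<y_i^U$. Vectors are compared componentwise, and $\wedge,\vee$ denote componentwise minimum and maximum.

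We write $\operatorname{conc}f$ for the concave envelope of $f$ over $P$. The function $f$ is *concave-extendable* from $V$ if every affine function that overestimates it on $V$ does so on $P$. All triangulations of $P$ below use only vertices of $P$, and $f^{\mathcal T}$ denotes the piecewise affine interpolant of $f$ over a triangulation $\mathcal T$.

We use three facts about a concave-extendable $f$ [13, Section 2]. First, for $x\in P$,

$$\operatorname{conc}f(x)=\min_{a,b}\{a^Tx+b:\ a^Tv+b\ge f(v)\ \text{ for all } v\in V\}.\tag{1}$$

Second, $\operatorname{conc}f=f^{\mathcal T}$ for some $\mathcal T$. Third, this equality holds whenever $f^{\mathcal T}$ is concave.

**Definition 2.1.** A continuous function $\varphi:Y\to\mathbb R$ is *directionally convex* if it is convex in each variable and supermodular, that is, $\varphi(y)+\varphi(y')\le\varphi(y\wedge y')+\varphi(y\vee y')$.

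Such functions, also called ultramodular [9], need not be convex. They include convex functions of a nonnegative linear form, products of nonnegative variables, and sums of these. For points of $Y$ they satisfy

$$\varphi(y)+\varphi(y')\le\varphi(z)+\varphi(z')\quad\text{whenever } z\le y\wedge y' \text{ and } z+z'=y+y'.\tag{2}$$

This follows by splitting $y-z$ and $y'-z$ into steps along single coordinates. We will break ties with the convex and directionally convex function $\omega(y)=(y_1+\dots+y_d)^2$. For $\omega$, inequality (2) is strict when $y$ and $y'$ are incomparable, because $z$ then has a smaller coordinate sum than both.

**Definition 2.2.** The polytope $P$ is *$A$-monotone* if $Av$ and $Av'$ are comparable for every edge $[v,v']$. An edge path $v^0,\dots,v^m$ is *ascending* if each $A(v^k-v^{k-1})$ is nonnegative and nonzero, and no two of its edges are parallel. The *height* $h$ is the largest number of edges in an ascending path.

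The height is at most the number of edge directions of $P$. It is also at most $\sum_i(|A_iV|-1)$, where $A_iV=\{A_iv:v\in V\}$.

The next two lemmas have close relatives in economics. Baldwin and Klemperer [2] describe complementarity through edge directions of one sign, and Dziewulski and Quah [3] study an exchange property like Lemma 2.4(ii). We prove the forms that we need.

**Lemma 2.3.** *Let $P$ be $A$-monotone and let $s^0\le\dots\le s^m$ in $\mathbb R^d$. For all $c$ outside a finite union of hyperplanes, each function $(c+A^Ts^k)^Tx$ has a unique maximizer $v^k$ over $P$. Moreover, $v^0,\dots,v^m$ appear in this order, possibly with repetitions, on an ascending path.*

*Proof.* Let $w(t)$ traverse the polygonal line through the points $c+A^Ts^k$. Consider the hyperplanes $e^\perp$, one for each edge direction $e$. Any two meet in codimension two. After excluding finitely many hyperplanes for $c$, no point $c+A^Ts^k$ lies on one of them and no point $w(t)$ lies on two. All edges of the face that maximizes $w(t)^Tx$ are orthogonal to $w(t)$, so this face is a vertex or an edge.

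Orient each $e$ so that $Ae\ge0$. Then $w(t)^Te$ is nondecreasing and vanishes at most once. If it vanishes, it passes from negative to positive, and $Ae\ne0$. The maximizer changes only at such a moment, by moving along an edge in direction $e$. It therefore traces an ascending path. □

For $c\in\mathbb R^n$ and $s\in\mathbb R^d$, define

$$\sigma_c(s)=\max_{x\in P}\,(c+A^Ts)^Tx.$$

**Lemma 2.4.** *Let $P$ be $A$-monotone.*

*(i) The function $\sigma_c$ is supermodular for every $c$.*

*(ii) For all $x,x'\in P$ there are $p,q\in P$ with $p+q=x+x'$ and $Ap\le Ax\wedge Ax'$.*

*Proof.* (i) Fix $r,r'\ge0$, and write $v(w)$ for the maximizer of $w^Tx$ when it is unique. By Lemma 2.3, $Av(w)\le Av(w+A^Tr)$ for all $w$ outside a finite union $N$ of hyperplanes. If $w\notin N$, then $w_t=w+tA^Tr'$ lies in $N$ for only finitely many $t$. At all other $t$, the piecewise linear function $\sigma_w(r+tr')-\sigma_w(tr')$ has derivative

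$$r'^TA\big(v(w_t+A^Tr)-v(w_t)\big)\ge0.$$

Hence $\sigma_w(r)+\sigma_w(r')\le\sigma_w(0)+\sigma_w(r+r')$. By continuity this holds for every $w$. Now take $w=c+A^T(s\wedge s')$, $r=s-s\wedge s'$ and $r'=s'-s\wedge s'$.

(ii) Suppose that the polyhedron $\{(p+q,Ap+z):p,q\in P,\ z\ge0\}$ does not contain $(x+x',Ax\wedge Ax')$. Separation gives $c$ and $r\ge0$ with

$$\sigma_c(-r)+\sigma_c(0)<c^T(x+x')-r^T(Ax\wedge Ax').$$

Write $r=r^1+r^2$, where $r^1$ is supported on $\{i:A_ix\le A_ix'\}$ and $r^2$ on the other indices. The right side equals $(c-A^Tr^1)^Tx+(c-A^Tr^2)^Tx'$, which is at most $\sigma_c(-r^1)+\sigma_c(-r^2)$. This contradicts (i). □

## 3 Triangulations into chains and separable overestimators

Lemma 2.4(ii) supplies a substitute for the minimum and maximum of two points. We use it to show that separable overestimators of $\varphi$ determine the envelope.

For $c\in\mathbb R^n$ and a function $\chi$ on $Y$, put

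$$m_c(\chi)=\max_{v\in V}\ \chi(Av)+c^Tv.$$

A *grid* is a product $\Gamma=\prod_i\Gamma_i$ of finite sets with $\{y_i^L,y_i^U\}\subseteq\Gamma_i\subset[y_i^L,y_i^U]$. We write $\lfloor y\rfloor$ and $\lceil y\rceil$ for $y$ rounded down and up to the grid.

Given a directionally convex $\varphi$, let $\mathcal C(\Gamma)$ consist of the functions $\psi(y)=\sum_i\psi_i(y_i)$ such that $\psi\ge\varphi$ on $Y$ and each $\psi_i$ is convex and is affine between consecutive points of $\Gamma_i$. It suffices to require $\psi\ge\varphi$ on $\Gamma$, since $\varphi-\psi$ is convex in each variable on every cell. Thus

$$\beta(\Gamma)=\min\{m_c(\psi):\psi\in\mathcal C(\Gamma)\}\tag{3}$$

is a linear program in the values of the $\psi_i$. It is feasible, and $\beta(\Gamma)\ge m_c(\varphi)$.

The next lemma shows that rounding to the grid is the only source of error in (3). Its proof uses the greedy construction of Edmonds [4] and the quantile coupling that appears in [1].

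**Lemma 3.1.** *Let $P$ be $A$-monotone and $\varphi$ directionally convex. For every $c$ and $\Gamma$ there are a random vertex $X$ and a random grid point $Z$ such that*

*(i) $\lfloor AX\rfloor\le Z\le\lceil AX\rceil$ almost surely;*

*(ii) $\mathbb E\,\psi(Z)=\mathbb E\,\psi(AX)$ for all $\psi\in\mathcal C(\Gamma)$;*

*(iii) $\beta(\Gamma)\le\mathbb E[\varphi(Z)+c^TX]$.*

*Proof.* For a random vertex $X$ with distribution $\lambda$, let

$$F(\lambda)=\min_{\psi\in\mathcal C(\Gamma)}\mathbb E[\psi(AX)+c^TX].$$

Linear programming duality gives $\beta(\Gamma)=\max_\lambda F(\lambda)$. From the compact set of maximizers, choose one that maximizes $\mathbb E\,\omega(AX)$.

Suppose two vertices in its support have incomparable images, and apply Lemma 2.4(ii) to them. Move a small equal mass from the two vertices to $p$ and $q$, and then express $p$ and $q$ as convex combinations of vertices. The mean of $X$ does not change. By (2) and convexity, no $\mathbb E\,\psi(AX)$ decreases, while $\mathbb E\,\omega(AX)$ increases. This contradicts the choice of $\lambda$. We may therefore write $X=X(t)$, where $t$ is uniform on $(0,1)$ and $AX(t)$ is nondecreasing.

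For each $i$, round $A_iX$ at random to its neighbors in $\Gamma_i$, preserving its conditional mean. Let $Z_i(t)$ be the quantile function of the result. The rounded variable lies between $\lfloor A_iX(t)\rfloor$ and $\lceil A_iX(t)\rceil$. Both bounds are nondecreasing in $t$, so they also bound its quantile function almost everywhere. This proves (i). Statement (ii) holds because $\psi_i$ is affine between grid points.

The values of $Z$ form a chain. Extend it to a maximal chain $z^0,\dots,z^K$ of $\Gamma$, in which each step raises one coordinate to its next value. Define a separable $\psi$ by setting $\psi(z^0)=\varphi(z^0)$, assigning the increment $\varphi(z^k)-\varphi(z^{k-1})$ to the coordinate raised in step $k$, and interpolating linearly. Then $\psi=\varphi$ on the chain. The successive slopes of each $\psi_i$ are nondecreasing, since $\varphi$ is supermodular and convex in $y_i$. For $y\in\Gamma$,

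$$\varphi(y)-\varphi(z^0)=\sum_k\big[\varphi(y\wedge z^k)-\varphi(y\wedge z^{k-1})\big].$$

If step $k$ raises coordinate $i$ beyond $y_i$, its term is zero. Otherwise supermodularity bounds the term by $\varphi(z^k)-\varphi(z^{k-1})$. Hence $\varphi(y)\le\psi(y)$, and $\psi\in\mathcal C(\Gamma)$. Finally, by (ii),

$$\beta(\Gamma)=F(\lambda)\le\mathbb E[\psi(AX)+c^TX]=\mathbb E[\varphi(Z)+c^TX].\qquad\square$$

Separable convex functions are useful because their maximization becomes supermodular in the space of slopes. Let each $\psi_i$ be convex and piecewise linear with slope set $S_i$, and write $\psi_i(t)=\max_{\tau\in S_i}(\tau t-\psi_i^*(\tau))$. Exchanging two maxima gives

$$m_c(\psi)=\max_{s\in S_1\times\dots\times S_d}\ \sigma_c(s)-\sum_i\psi_i^*(s_i).\tag{4}$$

If $s$ is optimal in (4), every vertex attaining $\sigma_c(s)$ attains $m_c(\psi)$. When $P$ is $A$-monotone, the objective in (4) is supermodular by Lemma 2.4(i).

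**Lemma 3.2.** *Let $P$ be $A$-monotone, let $c\in\mathbb R^n$, and let $\psi$ be separable, convex and piecewise linear. There is a function $\bar\psi\ge\psi$ of the same kind on $Y$ with $m_c(\bar\psi)=m_c(\psi)$, such that each $\bar\psi_i$ has at most $h$ pieces and has its breakpoints in $A_iV$.*

*Proof.* We replace the summands one at a time. Fix $i$ and put $R(v)=c^Tv+\sum_{j\ne i}\psi_j(A_jv)$. Let the graph of $\bar\psi_i$ be the lower convex hull of the planar points

$$\big(A_iv,\ m_c(\psi)-R(v)\big),\qquad v\in V.$$

The convex function $\psi_i$ lies on or below these points, so $\bar\psi_i\ge\psi_i$. Since $\bar\psi_i$ also lies on or below them, the replacement preserves $m_c$. It remains to show that the hull has at most $h+1$ vertices.

Let their abscissas be $t_0<\dots<t_m$. Choose slopes $\tau_0<\dots<\tau_m$ such that every maximizer of $\tau_kA_iv+R(v)$ over $V$ has $A_iv=t_k$. This property survives small changes of $c$. For the purpose of counting, we may therefore assume that the conclusion of Lemma 2.3 holds for all chains in the finite set

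$$\{s:\ s_i\in\{\tau_0,\dots,\tau_m\},\ s_j\in S_j\text{ for }j\ne i\}.$$

By (4), maximizing $\tau_kA_iv+R(v)$ amounts to maximizing $G(s)=\sigma_c(s)-\sum_{j\ne i}\psi_j^*(s_j)$ over the part of this set where $s_i=\tau_k$. If $s$ is optimal for $\tau_{k-1}$ and $s'$ for $\tau_k$, then

$$G(s\vee s')\ge G(s')+G(s)-G(s\wedge s')\ge G(s'),$$

so $s\vee s'$ is optimal for $\tau_k$. We can thus choose optimal solutions $s^0\le\dots\le s^m$. The corresponding vertices satisfy $A_iv^k=t_k$ and are therefore distinct. They lie on one ascending path by Lemma 2.3, so $m\le h$. □

A *chain triangulation* of $P$ is one in which $A$ maps the vertices of each simplex to pairwise comparable vectors.

**Theorem 3.3.** *The following are equivalent. In (b)–(d), the assertion is made for every directionally convex $\varphi$ on $Y$, with $f(x)=\varphi(Ax)$.*

*(a) $P$ is $A$-monotone.*

*(b) $f$ is concave-extendable from $V$.*

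*(c) $\operatorname{conc}f=f^{\mathcal T}$ for some chain triangulation $\mathcal T$.*

*(d) For every affine $\ell\ge f$ on $P$, there is a separable convex $\psi$ with $\varphi\le\psi$ on $Y$ and $\psi(Ax)\le\ell(x)$ on $P$.*

*When these hold, each $\psi_i$ in (d) can be chosen piecewise linear with at most $h$ pieces.*

*Proof.* Assume (a). We obtain (b) by the edge-direction argument of Tardella [12]. By (2) and continuity, $f$ is convex on every segment parallel to an edge of $P$. Let $x$ lie in the relative interior of a face of positive dimension. The line through $x$ parallel to an edge of that face meets its relative boundary in two points. An affine function that overestimates $f$ at both does so at $x$. Induction on the dimension of the face proves (b).

For (c), let $f_\varepsilon(x)=(\varphi+\varepsilon\omega)(Ax)$ with $\varepsilon>0$. By (b), some triangulation gives its envelope. Let $v,v'$ be vertices of one of its maximal simplices, and let $\ell$ be the affine piece of the envelope there. If $Av$ and $Av'$ were incomparable, Lemma 2.4(ii) and (2) would give

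$$\ell(v)+\ell(v')=\ell(p)+\ell(q)\ge f_\varepsilon(p)+f_\varepsilon(q)>f_\varepsilon(v)+f_\varepsilon(v')=\ell(v)+\ell(v').$$

So this is a chain triangulation. As there are finitely many triangulations, one such $\mathcal T$ serves for a sequence $\varepsilon\to0$. Then $f^{\mathcal T}$ is a limit of concave functions, and hence equals $\operatorname{conc}f$.

For (d), write $\ell(x)=b-c^Tx$ and take $\Gamma_i=A_iV$. In Lemma 3.1 we then have $Z=AX$, so $\beta(\Gamma)\le m_c(\varphi)\le b$. Apply Lemma 3.2 to an optimal solution of (3). The result satisfies $\bar\psi(Ax)\le\ell(x)$ on $V$, and by convexity on $P$. This proves (d) and the last assertion.

Now suppose that an edge $[v,v']$ has incomparable images $y,y'$, say with $y_i<y_i'$ and $y_j>y_j'$. Define the nondecreasing affine functions

$$\xi(z)=\frac{z_i-y_i}{y_i'-y_i},\qquad\eta(z)=\frac{z_j-y_j'}{y_j-y_j'}.\tag{5}$$

They satisfy $\xi+\eta=1$ on the image of the edge. For $\varphi=\xi\eta$, the function $f$ vanishes at $v$ and $v'$ and is positive between them, so (b) fails. Every triangulation contains the edge, so (c) fails.

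For $\varphi=(\xi+\eta-1)^2$, the function $f$ is convex and vanishes on the edge. A large multiple of an affine function exposing the edge gives an overestimator $\ell$ that vanishes there. Any $\psi$ as in (d) would satisfy

$$0\ge\psi(y)+\psi(y')=\psi(y\wedge y')+\psi(y\vee y')\ge2.$$

So (d) fails as well. □

The envelope formula of [13, Theorem 3.3 and Corollary 3.4] is the binary case.

**Corollary 3.4.** *Let $V\subseteq\{0,1\}^n$. Then $P$ is $I$-monotone if and only if $V$ is a lattice family. In that case Kuhn's triangulation gives the envelope of every function that is supermodular on $V$ and concave-extendable from $V$.*

*Proof.* If $V$ is a lattice family and $[v,v']$ is an edge, then $v\wedge v'$ and $v\vee v'$ are vertices with the same midpoint as $v$ and $v'$. They are therefore the ends of the edge. Conversely, for binary $x,x'$ and $p,q\in[0,1]^n$, Lemma 2.4(ii) forces $p=x\wedge x'$ and $q=x\vee x'$.

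A supermodular function on a lattice family extends to one on $\{0,1\}^n$ [11, Chapter 49]. The multilinear interpolant of the extension is directionally convex, so Theorem 3.3(c) applies. A point has only one representation as a convex combination of a chain of binary vectors, namely through its level sets. This is the representation in Kuhn's triangulation. □

**Example 3.5.** Let $A=I$. The trapezoid with vertices $(0,0),(1,0),(2,1),(2,2)$ is monotone, and its diagonals cross at $(4/3,2/3)$. Interpolating $x_1^2$ there gives $8/3$ along the diagonal through the origin and $2$ along the other. For $x_2^2$ the values are $2/3$ and $4/3$. Hence no single triangulation serves all functions.

The parallelogram with vertices $0,(1,1,0),(0,1,1),(1,2,1)$ is monotone but is not a sublattice of $\mathbb R^3$. If the supermodular function $-(x_2-1)^2$ is restricted to its vertices, the envelope uses the diagonal with incomparable ends. Thus, beyond binary domains, supermodularity on the vertices does not suffice. □

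## 4 Exact computation of the envelope

In this section $P$ and $A$ are rational. The polytope is given by inequalities, or by an oracle that returns an optimal vertex for any linear objective. In the latter case, a bound on the encoding length of the vertices counts toward the input size. We assume that $\varphi$ takes rational values at rational points and can be evaluated exactly in polynomial time.

We use two standard results.

- **(T1)** A supermodular function on a product of finite chains can be maximized in oracle time polynomial in the total length of the chains. This is submodular minimization over a lattice family [6, Section 10.3].
- **(T2)** For rational polyhedra whose inequalities, or whose generating points and rays, have polynomially bounded encoding length, exact separation and exact linear optimization are polynomially equivalent [6, Theorem 6.4.9].

The grid used to prove Theorem 3.3(d) may be exponentially long. We instead alternate between solving (3) on a short grid, simplifying the solution by Lemma 3.2, and building a new grid around the remaining breakpoints.

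**Lemma 4.1.** *Let $P$ be $A$-monotone and $\varphi$ directionally convex. An optimal solution $\psi$ of (3) can be found in time polynomial in the input size and the encoding lengths of $c,\Gamma_1,\dots,\Gamma_d$. The function $\bar\psi$ of Lemma 3.2 can be found in time polynomial in these quantities and $h$.*

*Proof.* The variables of (3) are $\beta$ and the values $\psi_i(t)$ for $t\in\Gamma_i$. To separate, first check the explicit constraints that make each $\psi_i$ convex. Next, check $\psi\ge\varphi$ by maximizing $\varphi-\psi$ over $\Gamma$ with (T1). Last, check $\psi(Av)+c^Tv\le\beta$ for all $v\in V$ by applying (T1) to (4). Each evaluation of $\sigma_c$ is one linear optimization over $P$. All constraints have polynomial encoding length, so (T2) solves (3).

We compute each hull in Lemma 3.2 by the chord method of Eisner and Severance [5]. A hull point with supporting slope $\tau$ is found by maximizing $\tau A_iv+R(v)$ through (4). The two ends are found with large $|\tau|$ of polynomial encoding length. For two consecutive known points, query the slope of their chord. Either the chord lies on the hull or we obtain a hull point strictly below it. A new point is a hull vertex or lies inside the hull edge with the queried slope, and the latter happens at most once per edge. Hence $O(h)$ queries suffice.

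In total at most $d(h+1)$ new ordinates are kept. Each is a linear combination of $1$, $m_c(\psi)$ and earlier ordinates, with coefficients of polynomial size determined by $c$, the grid and vertices of $P$. Each therefore adds only polynomially many bits to a common denominator and to the largest magnitude. □

Fix a rational $\delta>0$ of polynomial encoding length such that distinct elements of each $A_iV$ differ by more than $2\delta$. Let $\psi$ be separable, convex and piecewise linear, with the breakpoints of $\psi_i$ in $A_iV$. We define a grid $\Gamma[\psi]$ as follows. For each piece $[a,b]$ of $\psi_i$, its $i$th factor contains $a$, $b$, $(a+b)/2$ and the points

$$a+\delta(1+1/d)^k,\qquad b-\delta(1+1/d)^k$$

for all integers $k\ge0$ with $\delta(1+1/d)^k<(b-a)/2$.

Geometric grids are familiar from approximation schemes. Here they control the relative change of the slack $\psi-\varphi$, so the rounding error shrinks together with the current gap.

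**Lemma 4.2.** *Let $P$ be $A$-monotone and $\varphi$ directionally convex. If $\psi$ is as above and $\psi\ge\varphi$ on $Y$, then*

$$\beta(\Gamma[\psi])-m_c(\varphi)\le\tfrac23\big(m_c(\psi)-m_c(\varphi)\big).$$

*Proof.* Put $g=\psi-\varphi\ge0$. Let $y\in AV$, and let $z$ be a grid point with $\lfloor y\rfloor\le z\le\lceil y\rceil$. We claim that $g(z)\ge g(y)/3$.

Suppose $z_i\ne y_i$. Then $y_i$ lies in the interior of a piece $[a,b]$ of $\psi_i$. Since $a,b,y_i\in A_iV$, it lies in $(a+\delta,b-\delta)$. The construction of the grid gives

$$|z_i-y_i|\le\tfrac1d\min\{z_i-a,\ b-z_i\}.$$

Thus $z_i$ is a convex combination of $y_i$ and one of $a,b$, with weight at least $d/(d+1)$ on $y_i$. Whatever the values of the other variables, $g$ is nonnegative and concave in its $i$th variable on $[a,b]$. Replacing $y_i$ by $z_i$ therefore retains at least the fraction $d/(d+1)$ of its value. Changing the coordinates one at a time gives

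$$g(z)\ge(1+1/d)^{-d}g(y)\ge g(y)/3.$$

Now take $X$ and $Z$ from Lemma 3.1. Since $\psi\in\mathcal C(\Gamma[\psi])$,

$$
\begin{aligned}
\beta(\Gamma[\psi])&\le\mathbb E[\psi(Z)-g(Z)+c^TX]\\
&\le\mathbb E[\psi(AX)-\tfrac13g(AX)+c^TX]\\
&=\tfrac23\,\mathbb E[\psi(AX)+c^TX]+\tfrac13\,\mathbb E[\varphi(AX)+c^TX]\\
&\le\tfrac23m_c(\psi)+\tfrac13m_c(\varphi).\qquad\square
\end{aligned}
$$

**Theorem 4.3.** *Let $P$ be $A$-monotone with height $h$, let $\varphi$ be directionally convex on $Y$, and let $f(x)=\varphi(Ax)$. Under the computational assumptions of this section, the following can be done exactly in time polynomial in the input size and $h$:*

*(i) given a rational $c$, find a vertex maximizing $f(x)+c^Tx$ over $P$;*

*(ii) given a rational $x\in P$, find $\operatorname{conc}f(x)$ and an affine overestimator of $f$ on $P$ that takes this value at $x$.*

*Both $n$ and $d$ are part of the input. Neither $h$ nor the edge directions need be known.*

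*Proof.* Start with $\Gamma^0=\prod_i\{y_i^L,y_i^U\}$. Given $\Gamma^k$, use Lemma 4.1 to solve (3) and compute $\bar\psi$, and set $\Gamma^{k+1}=\Gamma[\bar\psi]$. We have $\bar\psi\ge\varphi$ and $m_c(\bar\psi)=\beta(\Gamma^k)$. Lemma 4.2 therefore gives

$$0\le\beta(\Gamma^k)-m_c(\varphi)\le(2/3)^k\big(\beta(\Gamma^0)-m_c(\varphi)\big).$$

The $i$th factor of each grid is built from at most $h+1$ elements of $A_iV$ and has $O\big(hd\log((y_i^U-y_i^L)/\delta)\big)$ points. Only the grid passes from one round to the next. All rounds thus obey the same polynomial time bound.

The numbers $\beta(\Gamma^0)$ and $m_c(\varphi)$ have polynomial encoding length. Let $Q$ be an a priori bound, of polynomial length, on the denominator of $m_c(\varphi)$. After polynomially many rounds the error is below $1/(2Q^2)$, and continued fractions recover $m_c(\varphi)$ exactly.

To find a vertex, replace $c$ by $c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. For a sufficiently small $\varepsilon$ of polynomial length, the maximizing vertex is unique and is optimal for the original $c$. Its coordinates are the difference quotients of $c\mapsto m_c(\varphi)$ along the unit vectors, again for a sufficiently small step of polynomial length. By Theorem 3.3(b), this vertex is optimal over all of $P$. This proves (i).

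Part (i) with $c=-a$ separates the constraints of (1). Hence (T2) gives (ii), as in [13, Corollary 2.9]. □

We now return to the two examples of the introduction.

**Corollary 4.4.** *Let*

$$P=\{x:\ x^L\le x\le x^U,\ \ r_j\le x_{j+1}-\gamma_jx_j\le r_j'\ \text{ for } j<n\}$$

*be nonempty, with rational data and $\gamma_j>0$. If $f$ is directionally convex on $[x^L,x^U]$ and exactly computable in polynomial time, then its envelope over $P$ comes from a chain triangulation and can be evaluated exactly in polynomial time.*

*Proof.* The direction of an edge spans the solution space of a system of equations of the forms $x_j=0$ and $x_{j+1}=\gamma_jx_j$. Equations of the second form group the indices into intervals. Each interval that meets no equation of the first form contributes one nonnegative basis vector, which is determined by the interval. So $P$ is $I$-monotone and $h\le n(n+1)/2$. Apply Theorems 3.3 and 4.3. □

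For $x^L\ge0$ this covers multilinear functions with nonnegative coefficients. It also covers the function $1/(a_0+a^Tx)$ considered in [13], when $a_0>0$ and $a\ge0$.

**Corollary 4.5.** *Let $P$ be a polymatroid or its base polytope, with a rational rank function computable in polynomial time. Suppose that $A$ is rational and that, after a common permutation of the columns, every row is nonnegative and nonincreasing. If $\varphi$ is directionally convex on $Y$ and exactly computable in polynomial time, then the envelope of $\varphi(Ax)$ over $P$ comes from a chain triangulation and can be evaluated exactly in polynomial time.*

*Proof.* Every edge is parallel to a unit vector $e_j$ or a difference $e_j-e_k$ [14], and linear optimization is done by the greedy algorithm [4]. The columns of $A$ and the zero vector form a chain. So $P$ is $A$-monotone and $h\le n(n+1)/2$. Apply Theorems 3.3 and 4.3. □

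Examples are $\sum_ig_i(A_ix)$ with convex, exactly computable $g_i$, and $\prod_i(b_i+A_ix)$ with $b_i\ge0$. The domain may be a spanning tree polytope or a box $[0,x^U]$ with a budget constraint $\sum_jx_j\le b$.

We finally show that both restrictions in Theorem 4.3 are needed. For Cartesian powers of a fixed polytope, the edge condition separates the polynomial cases from the NP-hard ones.

**Proposition 4.6.** *Fix rational $P$ and $A$. Consider problem (1) over $P^m$ for the function $\varphi(Ax^1,\dots,Ax^m)$, where $m$ and a convex supermodular quadratic $\varphi$ are part of the input. The problem is solvable in polynomial time if $P$ is $A$-monotone. Otherwise it is NP-hard under Turing reductions.*

*Proof.* An edge of $P^m$ moves one factor along an edge of $P$. If $P$ is $A$-monotone, the product is thus monotone for the block-diagonal matrix and has height at most $mh$. Theorem 4.3 applies.

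Otherwise take an edge $[v,v']$ and functions $\xi,\eta$ as in (5). Given a graph on $\{1,\dots,m\}$ with arbitrarily oriented edge set $E$, put

$$\varphi(y^1,\dots,y^m)=\sum_{(j,k)\in E}\big(\xi(y^j)+\eta(y^k)-1\big)^2.$$

This quadratic is convex and supermodular. The face $[v,v']^m$ is a cube with coordinates $t_j=\xi(Ax^j)\in[0,1]$, and on it the function equals $\sum_{(j,k)\in E}(t_j-t_k)^2$. The maximum of its envelope over this face is the size of a maximum cut. An algorithm for (1) separates over the hypograph of the envelope above the face, so (T2) computes that maximum. □

**Proposition 4.7.** *For every $h\ge2$ there is an $I$-monotone polygon of height $h$, with vertices of encoding length $O(\log h)$, that has the following property. Any deterministic algorithm that evaluates envelopes of directionally convex functions over it exactly, and accesses the function only through its values, needs at least $(h+1)/2$ values in the worst case.*

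*Proof.* Take the vertices $(k,k^2)$ for $k=0,\dots,h$, and let $\bar x$ be their average. Let $\varphi(x)$ be the piecewise linear interpolant of $x_1^2$ at the integers. Let $\varphi_k$ be the interpolant obtained after raising the value at $k$ by $1/2$. All these functions are directionally convex. We have $\operatorname{conc}\varphi(\bar x)=\bar x_2$, while $\operatorname{conc}\varphi_k(\bar x)>\bar x_2$ for every $k$. One evaluation distinguishes $\varphi$ from at most two of the $h+1$ functions $\varphi_k$. □

## 5 Conclusion

We characterized the polytopes over which the concave envelopes of all directionally convex functions of $Ax$ come from triangulations into chains. They are the polytopes whose edges are monotone under $A$, and the lattice families of [13] are the binary case with $A=I$. For rational data and exactly computable functions, these envelopes can be evaluated in time polynomial in the input size and the height. This includes domains that are not lattices and domains whose vertex coordinates take exponentially many values.

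The algorithm relies on the ellipsoid method and is not shown to be strongly polynomial. It would be useful to find combinatorial algorithms for ramping polytopes and polymatroids, and to determine which monotone polytopes admit one triangulation that serves every directionally convex function.
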